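# Stochastic approximation of hybrid systems with inflated jump sets: exact step-size conditions for boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simulated flow step can overshoot the boundary of the flow set, so the jump set of a hybrid system is often inflated before the system is approximated stochastically. This paper determines the Robbins–Monro step sizes for which a Lyapunov function of the *original* system still guarantees almost sure boundedness. The setting consists of Lipschitz inflations, a bounded expected jump rate, and conditional second-moment bounds on the noise. The answer depends on a uniform bound $m$ on the order of contact between the flow and the boundary, and it does not require monotone step sizes. For nonincreasing step sizes it is $\sum h_k^2\log(1/h_k)<\infty$ for transversal contact, $\sum h_k^{(3m-1)/(2m-1)}<\infty$ for $m\ge2$, and $\sum h_k^{3/2}<\infty$ for unrestricted contact. Each condition is necessary for its class of systems: when it fails, a four-dimensional example with bounded solutions has an approximation, driven by additive martingale noise, that diverges almost surely. The logarithmic condition is also exact for the elastic Bouncing Ball with noise in its height.

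*Keywords:* hybrid systems, stochastic approximation, step sizes, overshoot, grazing, Lyapunov techniques.

## 1. Introduction

In this paper, we ask how far the boundedness theorem for stochastic approximations of hybrid systems in [1] can be improved. Since [2], the standard requirement on the step sizes has been that they be square summable but not summable. Combined with a Lyapunov function and the almost supermartingale theorem of [3], square summability gives almost sure boundedness for approximations of differential equations; see [4]. Teel, Sanfelice, and Goebel [1] carried this argument over to hybrid inclusions [5], written as

$$x\in C\quad \dot x\in F(x),\qquad\qquad x\in D\quad x^+\in G(x).\tag{1}$$

A noisy Euler step from $C$ may land outside $C\cup D$, where the simulation would stop. For this reason, Examples 4.2–4.4 of [1] replace $(D,G)$ by a larger pair $(\widehat D,\widehat G)$ that leaves the solutions from $C\cup D$ unchanged. The simulator is then

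$$x\in C\quad x^+-x\in h^+\widehat F(x,\xi^+,h^+),\qquad\qquad x\in\widehat D\quad x^+\in\widehat G(x),\tag{2}$$

where $h^+$ stands for the step sizes and $\xi^+$ for the noise.

Theorem 6.9 of [1] needs the Lyapunov function not to increase at the jumps of (2), including the artificial ones. For the Bouncing Ball, [1, Example 6.4] arranges this by redesigning the function, using the energy lost at impacts. The natural improvement would be to check the jump inequality on $D$ alone, so that it becomes a property of (1).

We show that square summability does not suffice for this improvement, and we find the condition that replaces it. Suppose that the inflation is Lipschitz and that the expected jump rate is bounded. Call the boundary being overshot the *guard*. Suppose that the flow has contact of order at most $m$ with it, with uniform second-moment bounds in the coordinates that describe the guard. Then boundedness is guaranteed throughout this class if and only if an explicit series converges (Theorems 5.6 and 6.1). For nonincreasing step sizes the result is as follows.

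| Contact | Exact condition | $h_k=k^{-b}$, $1/2<b\le1$ |
|---|---|---|
| transversal, $m=1$ | $\sum h_k^2\log(1/h_k)<\infty$ | every $b$ |
| quadratic grazing, $m=2$ | $\sum h_k^{5/3}<\infty$ | $b>3/5$ |
| order $m\ge2$ | $\sum h_k^{(3m-1)/(2m-1)}<\infty$ | $b>\frac{2m-1}{3m-1}$ |
| unrestricted, $m=\infty$ | $\sum h_k^{3/2}<\infty$ | $b>2/3$ |

The lower bound does not come from a poor choice of $\widehat G$. In the example, $C,D,G,\widehat D$ are fixed first, and every Lipschitz inflation to $\widehat D$ fails for some flow map. The example uses a variable gain in the flow, as [1, Assumption 8.1] permits, and its noise is not identically distributed. For bounded noise the exact condition is different, and all nonincreasing Robbins–Monro step sizes satisfy it (Proposition 6.3).

Later work on hybrid approximations describes the limit sets of bounded sample paths [6] and treats two timescales [7]. Sharp relations between noise moments and step sizes for systems without jumps are in [8], where finite variance leads to square summability. Deterministic hybrid simulators are studied in [9], and numerical artifacts of the Bouncing Ball in [10]. To our knowledge, a dependence of the admissible step sizes on the order of contact has not been identified before.

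The main estimate is related to Lorden's bound [11] on the mean overshoot of a random walk with independent, identically distributed increments and positive drift. Here the increments are dependent, the step sizes vary, and the drift toward the guard may vanish. The proof borrows the divided-difference argument used for sublevel sets of smooth functions; see [12]. The counterexamples use rare, large noise values, a familiar device for testing moment assumptions.

Section 2 defines inflations, and Section 3 gives the step-size condition. Section 4 states the main estimate, whose proof is deferred to Section 8. Sections 5 and 6 prove sufficiency and necessity. Section 7 treats the Bouncing Ball.

*Notation:* $a_+:=\max\{a,0\}$, and $a\asymp b$ means that $a/b$ lies between two positive constants. The letter $c$ denotes constants that may change from line to line. We write $\mathbb E_k$ for $\mathbb E[\,\cdot\mid\mathcal F_k]$.

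## 2. Inflations and solutions to the stochastic approximation

The data of (1) satisfy the hybrid basic conditions of [5]. That is, $C,D\subset\mathbb R^d$ are closed, $F$ and $G$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$. Let $X:=C\cup D$.

**Definition 2.1.** *The pair $(\widehat D,\widehat G)$ is a* Lipschitz inflation *with constant $K\ge1$ if:*

1. *$\widehat D\cap X=D$, $\widehat G=G$ on $D$, and $\emptyset\ne\widehat G(x)\subset X$ for all $x\in\widehat D$;*
2. *for all $x\in\widehat D$ and $x'\in\widehat G(x)$ there are $\bar x\in D$ and $\bar x'\in G(\bar x)$ with*
$$|x-\bar x|+|x'-\bar x'|\le K\operatorname{dist}(x,X).\tag{3}$$

By item 1, the inflation does not change the solutions of (1) that start in $X$.

**Example 2.2 (Bouncing Ball).** Let $C=\mathbb R_{\ge0}\times\mathbb R$, $F(x)=(x_2,-1)$, $D=\{0\}\times\mathbb R_{\le0}$, and $G(x)=(0,-\delta x_2)$. The inflation in [1] is $\widehat D=\mathbb R_{\le0}^2$, with the same formula for the jump. It is Lipschitz with $K=1$, as is the inflation of the timer in [1, Example 4.3].

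Solutions to (2) are understood as in [1, Section 4]. They are adapted to the natural filtration $\{\mathcal F_k\}$ of the noise, with $\mathcal F_0$ trivial. Throughout, a *solution* to (2) is one that is complete in the $t$ direction. It therefore takes infinitely many flow steps, each followed by a finite, possibly empty, string of jumps.

Let $\mathbf x_k^-$ be the state just after the $k$th flow step, and let $\mathbf x_k\in C$ be the state from which the next flow step starts. Call $k$ a *jump index* if a jump occurs between the two. We have

$$\mathbf x_{k+1}^-=\mathbf x_k+h_{k+1}\widehat{\mathbf f}_{k+1},\qquad \mathbf o_{k+1}:=\operatorname{dist}(\mathbf x_{k+1}^-,X)\le h_{k+1}|\widehat{\mathbf f}_{k+1}|,\tag{4}$$

where $\widehat{\mathbf f}_{k+1}$ is the selection from $\widehat F$. The *overshoot* $\mathbf o_k$ vanishes unless $k$ is a jump index.

## 3. A condition on the step sizes

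Call $\{h_k\}_{k\ge1}$ *admissible* if $0<h_k\le1$, $\sum h_k=\infty$, and $\sum h_k^2<\infty$. All step sizes below are admissible. Define

$$\tau_k:=h_1+\dots+h_k,\qquad I_n:=\{k:n<\tau_k\le n+1\},\qquad H_n:=\max_{k\in I_n}h_k.$$

Each *block* $I_n$ is nonempty, and $\sum_{k\in I_n}h_k$ is at most $2$ and tends to $1$.

For $m\in\mathbb N\cup\{\infty\}$, let $r_n$ be the unique $r>0$ such that

$$\max_{i\in I_n}\ \sum_{k\in I_n}\frac{h_k^2}{r+|\tau_k-\tau_i|^m}=r,\tag{5}$$

where $s^\infty:=0$ for $0\le s<1$. It exists because the left side decreases continuously from $\infty$ to $0$. The condition studied in this paper is

$$\sum_{n=0}^\infty r_n<\infty.\tag{$\mathrm S_m$}$$

Directly from (5),

$$H_n\le r_n,\qquad r_n^2\le\sum_{k\in I_n}h_k^2\le r_n(r_n+1).\tag{6}$$

In particular $r_n\to0$. For $m=\infty$, $r_n^2=\sum_{k\in I_n}h_k^2$. For finite $m$ we will use the inequality

$$r+(a+r)^m\le2^m(r+a^m)\qquad(a\ge0,\ 0<r\le1).\tag{7}$$

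**Proposition 3.1.** *Let $\varphi_1(h)=h\log(1/h)$, $\varphi_m(h)=h^{m/(2m-1)}$ for $2\le m<\infty$, and $\varphi_\infty(h)=h^{1/2}$. For nonincreasing step sizes, $(\mathrm S_m)$ holds if and only if $\sum_k h_k\varphi_m(h_k)<\infty$.*

*Proof.* The step sizes in $I_n$ lie in $[H_{n+1},H_n]$. Let $m$ be finite and $n$ large. Since $H_n\le r_n$, (7) gives, uniformly in $i\in I_n$,

$$\sum_{k\in I_n}\frac{h_k}{r_n+|\tau_k-\tau_i|^m}\asymp\sum_{k\in I_n}\int_{\tau_{k-1}}^{\tau_k}\frac{dt}{r_n+|t-\tau_i|^m}\asymp\int_0^1\frac{ds}{r_n+s^m}=:\Phi(r_n).$$

By (5), $c^{-1}H_{n+1}\le r_n/\Phi(r_n)\le cH_n$. For small $r$, $\Phi(r)\asymp\log(1/r)$ if $m=1$, and $\Phi(r)\asymp r^{-1+1/m}$ otherwise. Inverting,

$$c^{-1}\varphi_m(H_{n+1})\le r_n\le c\,\varphi_m(H_n).$$

For $m=\infty$ these bounds are immediate. The sum $\sum_{k\in I_n}h_k\varphi_m(h_k)$ obeys the same two bounds, so summing over $n$ proves the claim. $\square$

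## 4. An estimate near the guard

A step of variance $h^2$, taken at distance $g$ from the guard, has expected overshoot of order at most $h^2/g$. The next theorem controls sums of such terms. In it, $g_{0,k}$ plays the role of the distance and $g_{l,k}$ that of its $l$th time derivative.

Fix a finite $m$, a constant $\Gamma\ge1$, and a block with $r:=r_n\le1$. Let $J:=\{k:k+1\in I_n\}$. For $k\in J$, let $u_k\in[1/\Gamma,\Gamma]$ and $g_{0,k},\dots,g_{m,k}$ be $\mathcal F_k$-measurable, with $|g_{l,k}|\le\Gamma$ for $l\ge2$. For $l<m$, let $e_{l,k+1}$ be $\mathcal F_{k+1}$-measurable, with

$$|\mathbb E_k[e_{l,k+1}]|+\mathbb E_k[e_{l,k+1}^2]\le\Gamma h_{k+1}^2.\tag{8}$$

For a given sample path, a set $S\subset J$ of consecutive integers is a *run* if:

- $g_{l,k+1}=g_{l,k}+h_{k+1}u_kg_{l+1,k}+e_{l,k+1}$ whenever $k,k+1\in S$ and $l<m$;
- for some $\ell\in\{0,\dots,m\}$, the sequence $g_{\ell,k}$ has constant sign and modulus at least $1/2$ on $S$.

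**Theorem 4.1.** *Let $\mathcal J\subset J$ be a random set with $\{k\in\mathcal J\}\in\mathcal F_k$ for each $k$. If $\mathcal J$ is a union of at most $\mathbf n$ runs, where $\mathbf n$ is a random variable, then*

$$\mathbb E\sum_{k\in\mathcal J}\frac{h_{k+1}^2}{r+|g_{0,k}|}\le c\,r\,\mathbb E[\mathbf n],$$

*with $c$ depending only on $m$ and $\Gamma$.*

The proof is in Section 8.

## 5. Almost sure boundedness of solutions to (2)

Fix a Lipschitz inflation and a solution to (2). The first assumption is a version of [1, Assumption 6.1], with a globally defined function and with the jump inequality imposed only on $D$.

**Assumption 5.1.** *There are $\lambda>0$ and $V:\mathbb R^d\to[1,\infty)$ with a Lipschitz gradient such that the sublevel sets of $V$ in $X$ are bounded, $V(x')\le V(x)$ for all $x\in D$ and $x'\in G(x)$, and*

$$\nabla V(\mathbf x_k)\cdot\mathbb E_k[\widehat{\mathbf f}_{k+1}]\le\lambda h_{k+1}V(\mathbf x_k),\qquad \mathbb E_k[|\widehat{\mathbf f}_{k+1}|^2]\le\lambda V(\mathbf x_k).$$

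The second holds whenever the simulator enforces an average dwell time.

**Assumption 5.2.** *The number $\mathbf N_n$ of jump indices in $I_n$ satisfies $\sup_n\mathbb E[\mathbf N_n]<\infty$.*

The third describes the guard. For $m=\infty$ it imposes nothing.

**Assumption 5.3 (Contact of order at most $m$).** *There are $\Gamma\ge1$, continuous functions $g_0,\dots,g_m:\mathbb R^d\to\mathbb R$, and $\mathcal F_k$-measurable gains $u_k\in[1/\Gamma,\Gamma]$ such that:*

1. *$g_0\ge0$ on $C$, and $\operatorname{dist}(x,X)\le\Gamma(-g_0(x))_+$ on $\widehat D$;*
2. *$\max_{0\le l\le m}|g_l|\ge1$ on $C$;*
3. *the increments $\delta_{l,k+1}:=g_l(\mathbf x_{k+1}^-)-g_l(\mathbf x_k)$ satisfy $\mathbb E_k[\delta_{l,k+1}^2]\le\Gamma h_{k+1}^2$ for $l\le m$, and the errors $e_{l,k+1}:=\delta_{l,k+1}-h_{k+1}u_kg_{l+1}(\mathbf x_k)$ satisfy (8) for $l<m$.*

**Remark 5.4.** Suppose that the $g_l$ and their gradients are Lipschitz, and that $g_{l+1}(x)=\nabla g_l(x)\cdot f$ for all $x\in C$ and $f\in F(x)$. Item 2 then says, up to scaling, that $g_0$ and its first $m$ Lie derivatives are never small together. Item 3 follows from Taylor's formula if $\mathbb E_k[|\widehat{\mathbf f}_{k+1}|^2]\le c$ and $\mathbb E_k[\widehat{\mathbf f}_{k+1}]$ is within $ch_{k+1}$ of $u_kF(\mathbf x_k)$. These bounds are needed only in the coordinates on which the $g_l$ depend.

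The next lemma is the argument of [1, Theorem 6.9] with an overshoot term added. Let $W:=\sqrt V$.

**Lemma 5.5.** *If Assumption 5.1 holds and $\sum_k\mathbb E[\mathbf o_{k+1}/W(\mathbf x_k)]<\infty$, then almost surely $V(\mathbf x_k)$ converges and the solution is bounded.*

*Proof.* If $L$ is a Lipschitz constant of $\nabla V$, then $V\ge0$ implies $|\nabla V|^2\le2LV$. Hence $W$ is Lipschitz. Taylor's formula and Jensen's inequality give

$$\mathbb E_k[W(\mathbf x_{k+1}^-)]\le(1+ch_{k+1}^2)W(\mathbf x_k).$$

By (3) and $W(\bar x')\le W(\bar x)$, the first jump after this step raises $W$ by at most $c\,\mathbf o_{k+1}$. Any further jumps start in $\widehat D\cap X=D$ and do not raise $W$. Therefore

$$\mathbb E_k[W(\mathbf x_{k+1})]\le(1+\mathbf w_k)W(\mathbf x_k),\qquad \mathbf w_k:=ch_{k+1}^2+c\,\frac{\mathbb E_k[\mathbf o_{k+1}]}{W(\mathbf x_k)}.$$

By [3], a nonnegative adapted sequence satisfying such an inequality converges almost surely on $\{\sum\mathbf w_k<\infty\}$. Here that event has probability one. So $V(\mathbf x_k)$ converges and $\{\mathbf x_k\}$ is bounded.

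The series $\sum h_{k+1}^2|\widehat{\mathbf f}_{k+1}|^2/V(\mathbf x_k)$ has finite mean, so $|\mathbf x_{k+1}^--\mathbf x_k|\to0$. This bounds the states $\mathbf x_k^-$ and the overshoots. The states between jumps lie in $X$ and have bounded $W$, so they are bounded too. $\square$

**Theorem 5.6.** *Let $m\in\mathbb N\cup\{\infty\}$ and let the inflation be Lipschitz. If the step sizes satisfy $(\mathrm S_m)$, then every solution to (2) that satisfies Assumptions 5.1–5.3 is bounded almost surely.*

*Proof.* We verify the hypothesis of Lemma 5.5. Each term of its series is finite by (4), so it suffices to bound the contribution of each block with $r:=r_n\le1$ by $cr$.

For $m=\infty$, (4) and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{k\in I_n}\frac{\mathbf o_k}{W(\mathbf x_{k-1})}\le\mathbb E[\mathbf N_n]^{1/2}\Big(\lambda\sum_{k\in I_n}h_k^2\Big)^{1/2}\le cr.$$

Now let $m$ be finite and put $g_{l,k}:=g_l(\mathbf x_k)$. Item 3 of Assumption 5.3 gives $h_{k+1}u_k|g_{l+1,k}|\le2\Gamma h_{k+1}$. Thus the setting of Section 4 applies with $2\Gamma^2$ in place of $\Gamma$.

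Partition $J$ into runs as follows. If a run starts at $a$, choose $\ell$ with $|g_{\ell,a}|\ge1$. Start the next run at the first $k>a$ that is a jump index or satisfies $|g_{\ell,k}-g_{\ell,a}|>1/2$. The number of runs is at most

$$\mathbf n:=1+\mathbf N_n+2\sum_{k\in I_n}\sum_{l=0}^m|\delta_{l,k}|,$$

and $\mathbb E[\mathbf n]\le c$.

For $a\ge0$ and $b>0$ we have $(a-b)_+\le a^2/(4b)$. Hence

$$(-g_0(\mathbf x_{k+1}^-))_+\le r+\frac{\delta_{0,k+1}^2}{4(r+g_{0,k})}.$$

Overshoot occurs only at jump indices. Item 1 of Assumption 5.3 and Theorem 4.1 now yield

$$\mathbb E\sum_{k\in I_n}\mathbf o_k\le\Gamma r\,\mathbb E[\mathbf N_n]+\Gamma^2\,\mathbb E\sum_{k\in J}\frac{h_{k+1}^2}{r+g_{0,k}}\le cr.$$

Since $W\ge1$, the proof is complete. $\square$

## 6. Unbounded solutions to (2)

Fix $m\in\mathbb N\cup\{\infty\}$. The example has state $x=(q,s,y,z)\in\mathbb R^4$. Let $g(x):=y+(qs)^m$ for finite $m$, and $g(x):=y$ for $m=\infty$. The flow set is

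$$C:=\{q=\pm1,\ 0\le qs\le2,\ |y|\le1,\ g\ge0\}.$$

The jump set is $D:=D_1\cup D_2\cup D_3$, with the jumps below. Both jumps are allowed where two pieces overlap.

$$\begin{aligned}
D_1&:=C\cap\{q=-1,\ s=0\}, & x^+&=(1,0,y,z),\\
D_2&:=C\cap\big(\{g=0,\ |s|\le1\}\cup\{s=2\}\big), & x^+&=(0,0,0,z),\\
D_3&:=\{(0,0,0)\}\times\mathbb R, & x^+&=(-1,-2,0,z).
\end{aligned}$$

For $K\ge1$, define

$$Z(x):=z+K(4-s^2)g(x),\qquad F_K(x):=\big(0,\,1,\,0,\,-\partial_sZ(x)\big).\tag{9}$$

Thus $s$ runs from $-2$ to $2$, and the trajectory with $y=0$ touches the guard $\{g=0\}$ at $s=0$.

The data satisfy the hybrid basic conditions. A flow can reach the end of $C$ only at a point of $D$, so maximal solutions are complete. A jump from $D_3$ is followed by at least one unit of flow, and at most two other jumps occur before the next jump from $D_3$. Hence an average dwell-time bound holds. Finally, $Z$ is conserved by every flow and every jump, so all solutions of (1) are bounded.

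Inflate the jump set to

$$\widehat D:=D\cup\{q=\pm1,\ 0\le qs\le1,\ |y|\le1,\ g\le0\}.$$

From $x\in\widehat D\setminus D$, raising $y$ by $|g(x)|$ leads to $D_2$. Also, $g\ge0$ on $X$, and $g$ is Lipschitz on $[-3,3]^3\times\mathbb R$. Therefore

$$c^{-1}|g(x)|\le\operatorname{dist}(x,X)\le|g(x)|\qquad\forall x\in\widehat D\setminus D.\tag{10}$$

In particular, extending $G$ by $\widehat G_0(x):=(0,0,0,z)$ on $\widehat D\setminus D$ gives a Lipschitz inflation. Note that $C,D,G,\widehat D$ do not depend on $K$.

**Theorem 6.1.** *Let $\widehat G$ be any map for which $(\widehat D,\widehat G)$ is a Lipschitz inflation, with constant $K$. Let the step sizes be admissible and violate $(\mathrm S_m)$. Then there is a scalar noise sequence with $\mathbb E_k[\xi_{k+1}]=0$ and $\mathbb E_k[\xi_{k+1}^2]\le2$ such that (2), with*

$$\widehat F(x,\xi^+):=[\tfrac18,1]\,F_K(x)+(0,0,\xi^+,0),\tag{11}$$

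*has a solution that satisfies Assumptions 5.1–5.3 and for which $|\mathbf x_k|\to\infty$ almost surely.*

*Proof.* Choose $n_1\in\{8,\dots,15\}$ so that $\sum_{n\in\mathcal N}r_n=\infty$, where $\mathcal N:=\{n_1,n_1+8,n_1+16,\dots\}$. For $n\in\mathcal N$, let $i_n$ attain the maximum in (5), and pick any $b_n\in I_{n+4}$.

*The noise.* For $n\in\mathcal N$ and $k\in I_n$, put

$$a_k:=r_n+|\tau_k-\tau_{i_n}|^m,\qquad p_k:=\frac{h_k^2}{4a_k^2}.$$

If $a_k\le1/(4K)$ and the noise has so far been zero in $I_n$, let $h_k\xi_k$ equal $2a_k$ or $-2a_k$, each with conditional probability $p_k$. In all other cases let $\xi_k=0$. Call a nonzero value a *kick*. By (5),

$$\sum_{k\in I_n}2p_k\le\frac1{2r_n}\sum_{k\in I_n}\frac{h_k^2}{a_k}=\frac12.\tag{12}$$

So the noise is well defined, it has the stated moments, and its blocks are independent.

*The solution.* Start at $(-1,-2,0,0)$. There is one cycle for each $n\in\mathcal N$, and it begins with $(q,s,y)=(-1,-2,0)$. Unless a negative kick occurs, the cycle proceeds as follows.

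1. Use the constant gain in (11) that gives $s=0$ at index $i_n$, and then jump from $D_1$.
2. Use the constant gain that gives $s=2$ at index $b_n$.
3. Jump from $D_2$ and then from $D_3$, which begins the next cycle.

A positive kick leaves the state in $C$ and does not alter this schedule. We check below that the gains are at most $1$. So on this schedule $|s|\le|\tau_k-\tau_{i_n}|<1$ for $k\in I_n$.

A negative kick at index $k$ therefore produces a state $x\in\widehat D\setminus D$ with

$$a_k\le-g(x)\le2a_k.$$

Jump to a point $x'\in\widehat G(x)$, using a fixed selection. By (3) and (10), $|x-\bar x|+|x'-\bar x'|\le K|g(x)|\le1/2$. Thus $\bar x\in D_1\cup D_2$, and $\bar x'$ has $s=0$ and $q\in\{0,1\}$. Since $x'\in X$, there are two cases.

- If $x'\in D_3$, jump from $D_3$ and begin the next cycle at once.
- Otherwise $x'\in C$ has $q=1$ and $s\le1/2$. Continue with steps 2 and 3. The state stays in $C$, because $g$ is nondecreasing in $s$ when $q=1$.

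Every stretch of constant gain either covers a distance $2$ in a time between $3$ and $16$, or covers a distance in $[3/2,2]$ in a time between $3$ and $5$. So all gains lie in $[1/8,1]$. Each $\mathbf x_k$ is a function of $\xi_1,\dots,\xi_k$, which take finitely many values. Hence the solution and the gains are adapted.

*The assumptions.* The solution stays in $[-3,3]^3\times\mathbb R$. Cut off the polynomials in $(q,s,y)$ smoothly outside this box, so that $Z$ has bounded first and second derivatives. The map $F_K$ is bounded on $C$, and $\nabla Z\cdot F_K=0$ there. Thus Assumption 5.1 holds with $V:=\sqrt{1+Z^2}$. Each block contains at most two jump indices, which gives Assumption 5.2. For finite $m$, take $g_l:=\partial_s^lg$. Then $|g_m|=m!$ on $C$, and Assumption 5.3 follows from (10) and Remark 5.4.

*Divergence.* During a flow step,

$$Z(\mathbf x_{k+1}^-)-Z(\mathbf x_k)=h_{k+1}\,\partial_yZ(\mathbf x_k)\,\xi_{k+1}+O\big(h_{k+1}^2(1+\xi_{k+1}^2)\big).$$

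The first terms are the increments of an $L^2$-bounded martingale, and the remainders have summable means. Hence the total change of $Z$ during flow steps converges almost surely.

Jumps from $D$ conserve $Z$. Consider the jump from $x$ to $x'$ after a negative kick. Since $G$ does not change $z$, (3) gives $z'\ge z-K|g(x)|$. By (9), $Z(x')\ge z'$ and $Z(x)\le z-3K|g(x)|$. Thus

$$Z(x')-Z(x)\ge2K|g(x)|\ge a_k.$$

Let $Y_n:=a_k$ if $I_n$ contains a negative kick at $k$, and let $Y_n:=0$ otherwise. These variables are independent and take values in $[0,1]$. By (12), an eligible index $k$ carries a negative kick with probability at least $p_k/2$. Therefore

$$\mathbb E[Y_n]\ge\frac18\sum_{k\in I_n,\ a_k\le1/(4K)}\frac{h_k^2}{a_k}\ge\frac18\Big(r_n-4K\sum_{k\in I_n}h_k^2\Big).$$

The sum of these means over $\mathcal N$ diverges, so $\sum Y_n=\infty$ almost surely. Hence $Z(\mathbf x_k)\to\infty$, and so $|\mathbf x_k|\to\infty$. $\square$

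The conservation of $Z$ can be replaced by global asymptotic stability, at a small cost in probability.

**Corollary 6.2.** *In Theorem 6.1 take $\widehat G=\widehat G_0$, and let $\epsilon\in(0,1)$. Then $F_K$ can be replaced by a smooth vector field, depending on $\epsilon$ and the step sizes, for which (1) has a globally asymptotically stable compact set, while (2) has a solution that satisfies Assumptions 5.1–5.3 and diverges with probability at least $1-\epsilon$.*

*Proof.* Let $\mathbf x$ be the solution constructed above, with gains $u_k$. By Egorov's theorem, there are constants $\beta_k\to\infty$ such that $Z(\mathbf x_k)\ge\beta_k$ for all $k$ on an event of probability at least $1-\epsilon$. Choose a bounded smooth function $\alpha$ with $w\alpha(w)>0$ for $w\ne0$, and with $\alpha(w)\le2^{-k-1}$ whenever $w\ge\beta_k-1$. This is possible because only finitely many of these constraints apply on any bounded interval.

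Use the vector field $F_K-(0,0,0,\alpha(Z))$. Now $\dot Z=-\alpha(Z)$, jumps from $D$ conserve $Z$, and maximal solutions flow for unbounded time. So the compact set $X\cap\{Z=0\}$ is globally asymptotically stable.

Construct $\widetilde{\mathbf x}$ with the same noise and gains. Its first three components equal those of $\mathbf x$, the assumptions hold as before, and

$$Z(\widetilde{\mathbf x}_k)=Z(\mathbf x_k)-\sum_{i<k}h_{i+1}u_i\,\alpha(Z(\widetilde{\mathbf x}_i)).$$

On the event above, induction gives $Z(\widetilde{\mathbf x}_k)\ge\beta_k-1$ for all $k$. $\square$

In these examples no redesign of $V$ can make Assumption 5.1 hold for the inflated data. If one did, Lemma 5.5 applied to those data, for which the overshoot is zero, would give boundedness.

For bounded noise, the order of contact plays no role.

**Proposition 6.3.** *Let the inflation be Lipschitz, let Assumptions 5.1 and 5.2 hold, and suppose that $|\widehat{\mathbf f}_{k+1}|^2\le\lambda V(\mathbf x_k)$ almost surely. If $\sum_nH_n<\infty$, then the solution is bounded almost surely. Conversely, if $\sum_nH_n=\infty$, then for every $m$ the conclusion of Theorem 6.1 holds with $|\xi_k|\le2$.*

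*Proof.* By (4), block $n$ contributes at most $\sqrt\lambda\,H_n\mathbb E[\mathbf N_n]$ to the series in Lemma 5.5. This proves the first claim.

For the second, repeat the construction with $\sum_{n\in\mathcal N}H_n=\infty$ and $h_{i_n}=H_n$. Allow a kick only at $k=i_n$, with $a_k=H_n$ and $p_k=1/4$. Then $\mathbb E[Y_n]=H_n/4$ for all large $n\in\mathcal N$. $\square$

Nonincreasing admissible step sizes satisfy $\sum H_n<\infty$, because $H_{n+1}\sum_{k\in I_n}h_k\le\sum_{k\in I_n}h_k^2$. General admissible step sizes need not. For example, block $n$ may contain one step $1/n$ and otherwise only steps of size at most $1/n^2$.

**Remark 6.4.** Without Assumption 5.2, no admissible sequence suffices. Take $C=D=\{0\}\times\mathbb R$, $G(x)=x$, and any Lipschitz inflation to $\mathbb R_{\le0}\times\mathbb R$, with constant $K$. Let $\widehat F=F=(-1,2K)$. Assumption 5.1 holds with $V=\sqrt{1+(x_2+2Kx_1)^2}$, and Assumption 5.3 holds with $m=1$ and $g_0=x_1$. Yet the $k$th step and the jump after it together raise $x_2$ by at least $Kh_k$.

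## 7. An example: the elastic Bouncing Ball

The logarithmic threshold already appears in a classical planar system, with no variable gain. Take Example 2.2 with $\delta=1$ and

$$\widehat F(x,\xi^+)=(x_2+\xi^+,\,-1),\qquad \mathbb E_k[\xi_{k+1}]=0,\qquad\mathbb E_k[\xi_{k+1}^2]\le1.\tag{13}$$

There is no dwell time near the origin, so we use Theorem 4.1 directly.

**Theorem 7.1.** *Let the step sizes be admissible and nonincreasing.*

*(a) If $\sum h_k^2\log(1/h_k)<\infty$, then for every noise as in (13), every solution is bounded almost surely.*

*(b) Otherwise, for every $\epsilon>0$ there are a noise as in (13) and a solution whose energy tends to infinity with probability at least $1-\epsilon$.*

*Proof.* Write $\mathbf x_k=(x_{1,k},x_{2,k})$ and $\mathcal E_k:=x_{1,k}+x_{2,k}^2/2$. The martingale $M_k:=\sum_{i\le k}h_i\xi_i$ is bounded in $L^2$. A direct calculation gives

$$\mathcal E_k=\mathcal E_0+M_k+\frac12\sum_{i\le k}h_i^2+\sum_{i\le k}\mathbf o_i.\tag{14}$$

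(a) By Proposition 3.1, $(\mathrm S_1)$ holds. Apply Theorem 4.1 with $m=1$, $u_k=1$, $g_{0,k}=x_{1,k}$, $g_{1,k}=x_{2,k}$, $e_{0,k}=h_k\xi_k$, and $\mathcal J=\{k\in J:x_{2,k}\le-1/2\}$. A jump makes the velocity nonnegative, and between jumps the velocity decreases at unit rate. So $\mathcal J$ consists of at most five runs.

Call $k$ *fast* if $x_{2,k}\le-1/2$ and $k+1$ is a jump index. Each $J$ contains at most five fast indices. For these,

$$\mathbf o_{k+1}\le h_{k+1}(1+\mathcal E_k)+r_n+\frac{h_{k+1}^2\xi_{k+1}^2}{4(r_n+x_{1,k})}.$$

Summed over all fast indices, the last two terms are finite almost surely by Theorem 4.1. Also $\sum_{\text{fast}}h_{k+1}\le5\sum r_n<\infty$. Any other jump after a flow step leaves an energy of at most $9/8$. Applying (14) from the last such jump, or from time zero, gives

$$\mathcal E_k\le c(\omega)+\sum_{i<k,\ i\text{ fast}}h_{i+1}\mathcal E_i.$$

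Gronwall's inequality bounds $\mathcal E_k$. Since $h_k\xi_k\to0$, the solution is bounded.

(b) Start at $(\mathcal E_0,0)$, and jump exactly when $x_1<0$. Call $k$ *active* if $x_{2,k}\le0$ and $h_{k+1}\le x_{1,k}\le1$. For active $k$, let $h_{k+1}\xi_{k+1}=\pm2x_{1,k}$, each with conditional probability $h_{k+1}^2/(8x_{1,k}^2)$. In all other cases let $\xi_{k+1}=0$. This defines a solution, and (13) holds.

By Doob's inequality, the event $A:=\{\sup_k|M_k|\le\mathcal E_0-3\}$ has probability at least $1-\epsilon$ if $\mathcal E_0$ is large. On $A$ the energy is always at least $3$. By (14), it suffices to show that $\sum\mathbf o_k=\infty$ almost surely on $A$.

A negative kick causes an overshoot of at least $x_{1,k}$. Lévy's extension of the Borel–Cantelli lemma says that a series of adapted $[0,1]$-valued variables converges, almost surely, exactly when the series of their conditional means does. Apply it to $\min\{\mathbf o_k,1\}$. Almost surely, $\sum\mathbf o_k<\infty$ then implies

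$$\sum_k\mathbf o_k+\sum_{k\text{ active}}\frac{h_{k+1}^2}{x_{1,k}}<\infty.\tag{15}$$

Suppose that a path in $A$ satisfies (15). Its energy is bounded, so $|x_2|\le v$ for some $v\ge1$. Each flight between consecutive jumps then lasts between $1$ and $2v$ units of time. Consider a late flight, with first step size $H$ and last step size $H'$. We claim that it contributes at least $c^{-1}H'\log(1/H)$ to (15).

This is clear if its final overshoot is at least $\sqrt H$. Otherwise its last step starts below height $\sqrt H$. The descent begins above height $2$, and a negative kick would end the flight. So each earlier step of size $h$ lowers the height by at most $vh$.

For $\sqrt H\le a\le1/2$, the descent must therefore cross the band $(a,2a]$. The steps that start in the band are active, and they have total length at least $(a-vH)/v\ge a/(2v)$. They contribute at least $H'/(4v)$ to (15). Summing over dyadic bands proves the claim.

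Finally, $H'\log(1/H')\le H'\log(1/H)+H$. The values of $H$ are summable over flights, since each is at most the sum of the squared steps of the preceding flight. Thus $H'\log(1/H')$ is summable over flights. The following flight contributes at most $2vH'\log(1/H')$ to $\sum h_k^2\log(1/h_k)$. That series therefore converges, a contradiction. $\square$

## 8. A proof of the estimate near the guard

We first show that, from any index, the future noise is small on all time scales with conditional probability at least $1/2$. We then show, path by path, that such indices can be close to the guard only around $m$ times in each run.

*Proof of Theorem 4.1.* By (6), $h_{k+1}\le r$ for $k\in J$. Shifting the indices in (5) and using (7) gives

$$\sum_{k\in J}\frac{h_{k+1}^2}{r+|\tau_k-\tau_i|^m}\le2^mr\qquad\forall i\in J.\tag{16}$$

Define constants, depending only on $m$ and $\Gamma$, by

$$c_0:=1,\qquad c_{l+1}:=2(l+1)\big(c_l+(2\Gamma)^l\big),\qquad\eta:=\frac1{4c_m(2\Gamma)^m}.$$

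A further constant $B\ge2\Gamma^2$ is chosen in Step 1.

*Step 1: calm indices.* Call $k\in J$ *calm* if, for all $l<m$ and all $j\in J$ with $j>k$,

$$\Big|\sum_{i=k+1}^je_{l,i}\Big|\le\frac12\max\big\{Br,\ \eta\Gamma^{-m}(\tau_j-\tau_k)^m\big\}.\tag{17}$$

For integers $p\ge0$, let $L_p:=2^pBr$. Let $J_p$ be the set of $j\in J$ with $j>k$ and $\eta\Gamma^{-m}(\tau_j-\tau_k)^m\le2L_p$. If (17) fails, then for some $l$, some $p$, and some $j\in J_p$, its left side exceeds $L_p/2$.

Put $v_p:=\sum_{j\in J_p}h_j^2$. By (16), $v_p\le c\,rL_p$, with $c$ independent of $B$. By (6), $v_p\le2$. Split the errors into conditional means and martingale differences. Doob's inequality and (8) give

$$\mathbb E_k\Big[\max_{j\in J_p}\Big|\sum_{i=k+1}^je_{l,i}\Big|\Big]\le\Gamma v_p+2\sqrt{\Gamma v_p}\le c\sqrt{rL_p}.$$

By Markov's inequality, the conditional probability that $k$ is not calm is at most $c\sum_{p\ge0}(2^pB)^{-1/2}$. Fix $B$ so that this is at most $1/2$. Since $g_{0,k}$ and $\{k\in\mathcal J\}$ are $\mathcal F_k$-measurable,

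$$\mathbb E\sum_{k\in\mathcal J}\frac{h_{k+1}^2}{r+|g_{0,k}|}\le2\,\mathbb E\sum_{k\in\mathcal J,\ k\text{ calm}}\frac{h_{k+1}^2}{r+|g_{0,k}|}.$$

It remains to prove that, on every sample path and for every run $S$,

$$\sum_{k\in S,\ k\text{ calm}}\frac{h_{k+1}^2}{r+|g_{0,k}|}\le cr.\tag{18}$$

Let $\ell$ be as in the definition of a run. If $\ell=0$, then (18) follows from (6). Assume from now on that $\ell\ge1$.

*Step 2: selecting separated indices.* Define times $t_k$, $k\in J$, by $t_{k+1}-t_k=u_kh_{k+1}$. They span an interval of length at most $2\Gamma$, and $|t_j-t_k|\ge|\tau_j-\tau_k|/\Gamma$. Define radii $\rho_k>0$ by

$$\eta\rho_k^m=Br+|g_{0,k}|.$$

Among the calm indices in $S$, select one, say $i$, of least radius. Discard every $k$ with $|t_k-t_i|<\rho_k$, including $i$ itself. Repeat until no calm index remains. Any two selected indices satisfy

$$|t_i-t_j|\ge\max\{\rho_i,\rho_j\}.\tag{19}$$

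Each calm $k\in S$ is discarded by some selected $i$, and then

$$r+|\tau_k-\tau_i|^m\le c\,(r+|g_{0,k}|).$$

By (16), the indices discarded by one selected index contribute at most $cr$ to (18). So it suffices to show that at most $\ell$ indices are selected.

*Step 3: divided differences.* Suppose that $\ell+1$ indices are selected, and denote their times by $\sigma_0<\dots<\sigma_\ell$. Let $w_{i,0}$ be the radius belonging to $\sigma_i$, and let $w_{i,l}:=\sigma_{i+l}-\sigma_i$ for $l\ge1$. By (19),

$$\max\{w_{i,l},w_{i+1,l}\}\le w_{i,l+1}\le2\Gamma.$$

For a function $\phi$, let $A_{i,l}\phi$ be the mean of $\phi(\theta_0\sigma_i+\dots+\theta_l\sigma_{i+l})$, with $\theta$ uniform on the probability simplex. In particular, $A_{i,0}\phi=\phi(\sigma_i)$. The Genocchi–Hermite formula [13] says that $A_{i,l}\phi/l!$ is the divided difference, at $\sigma_i,\dots,\sigma_{i+l}$, of an $l$-fold primitive of $\phi$. For Lipschitz $\phi$, the recursion for divided differences therefore reads

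$$A_{i,l+1}\phi'=\frac{l+1}{w_{i,l+1}}\big(A_{i+1,l}\phi-A_{i,l}\phi\big).\tag{20}$$

Let $\gamma_l(t):=g_{l,j}$, where $j$ is the largest index in $S$ with $t_j\le t$. We claim that

$$|A_{i,l}\gamma_l|\le c_l\,\eta\,w_{i,l}^{\,m-l}\qquad(i+l\le\ell).\tag{21}$$

For $l=0$ this follows from the definition of the radii. Assume it for some $l<\ell$, and fix $i\le\ell-l-1$. Write $\sigma_i=t_k$ and $w:=w_{i,l+1}$, and set

$$\phi(t):=g_{l,k}+\int_{t_k}^t\gamma_{l+1}(s)\,ds.$$

For $t\in[\sigma_i,\sigma_i+w]$, with $j$ as in the definition of $\gamma_l(t)$, the recursion along the run gives

$$\gamma_l(t)-\phi(t)=\sum_{\nu=k+1}^je_{l,\nu}-(t-t_j)\,g_{l+1,j}.$$

Since $w\ge\rho_k$, we have $Br\le\eta w^m$. Since $k$ is calm, the sum has modulus at most $\eta w^m/2$. If $l\ge1$, the last term has modulus at most $\Gamma^2r\le\eta w^m/2$. If $l=0$, only the nodes $\sigma_i$ and $\sigma_{i+1}$ are used, and there the last term vanishes.

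In both cases, replacing $\phi$ by $\gamma_l$ changes each average on the right of (20) by at most $\eta w^m$. Hence

$$|A_{i,l+1}\gamma_{l+1}|\le\frac{2(l+1)}{w}\big(c_l\eta w^{m-l}+\eta w^m\big)\le c_{l+1}\,\eta\,w^{m-l-1},$$

which proves (21).

Taking $l=\ell$ in (21) gives $|A_{0,\ell}\gamma_\ell|\le c_m\eta(2\Gamma)^m=1/4$. But $\gamma_\ell$ has constant sign and modulus at least $1/2$, so this average has modulus at least $1/2$. The contradiction proves (18) and the theorem. $\square$
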